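# Mixtures of Low-Rank Models: Rank-Optimal Sample Complexity and Minimax Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed matrix sensing, each of $N$ Gaussian linear measurements comes from one of $K$ unknown matrices of rank at most $r$ and dimensions at most $n$, and the labels are hidden. We give a polynomial-time algorithm for balanced mixtures whose singular subspaces are stably independent. It needs $O(nrK^2\log(eK))$ samples when $n\ge K^2r$, and at most $K$ times as many in general. These bounds depend neither on the condition numbers of the matrices nor on the ratios of their norms. For matrices of unit Frobenius norm and noise level $\sigma\lesssim1/\sqrt{\log(eK)}$, the error is $O\big(\sigma\sqrt{nrK(1+K\sigma)/N}\big)$, and we prove a matching minimax lower bound. This improves the sample size, subspace assumption, noise tolerance and error bound of Chen, Ma, Poor and Chen, and removes their error floor.

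## 1 Introduction

We wish to recover nonzero matrices $M_1^\star,\dots,M_K^\star\in\mathbb R^{n_1\times n_2}$, each of rank at most $r$, from the measurements

$$
y_i=\langle A_i,M_k^\star\rangle+\zeta_i\qquad\text{for } i\in\Omega_k^\star,\quad 1\le k\le K. \tag{1}
$$

The $A_i$ have i.i.d. $\mathcal N(0,1)$ entries, and the independent noise variables $\zeta_i$ are $\mathcal N(0,\sigma^2)$. The partition $\{\Omega_k^\star\}$ of $\{1,\dots,N\}$ is fixed but unknown. Put $n=\max\{n_1,n_2\}$ and $m_k=\|M_k^\star\|_{\rm F}$.

To our knowledge, the best guarantee for an efficient algorithm that exploits the low rank is still that of Chen, Ma, Poor and Chen [CMPC21]. It requires

$$
N\gtrsim K^3r^2\kappa^2\Gamma^2\max\{K^2\Gamma^4,r\kappa^2\}\,n\log N, \tag{2}
$$

together with a second sample for initialization. Here $\kappa$ is the largest condition number of the components and $\Gamma=\max_km_k/\min_km_k$. With noise, their error bound has a term that persists as $N\to\infty$. They ask whether the dependence on $K$, $r$ and $\kappa$ can be reduced, and whether another algorithm avoids this floor. We answer both questions affirmatively.

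### 1.1 Main contributions

We keep the plan of [CMPC21]: estimate the joint subspaces, initialize in low dimension, and refine locally. We change the statistics used at every stage and add a fourth stage that cancels the bias. This gives three results.

- *Exact recovery with a sample size linear in the rank.* With $R=\min\{Kr,n_1,n_2\}$, it suffices to have $N\gtrsim K^2(nr+R^2)\log(eK)$. For fixed $K$ this is $O(nr)$, the order of the number of parameters.
- *No error floor.* The error decays as $N^{-1/2}$. Throughout the noise range of [CMPC21], it is within a constant of the optimal error with known labels.
- *The minimax rate.* At larger noise, hiding the labels multiplies the squared error by a factor of order $1+K\sigma/m_k$. Our upper and lower bounds agree up to constants.

The table compares the guarantees for $K\ge2$ in the case most favorable to (2), namely $\kappa=1$ and $m_k=1$.

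| | [CMPC21] | This paper |
|---|---|---|
| Samples | $nr^2K^3\max\{K^2,r\}\log N$, plus initialization | $nrK^2\log K$ if $n\ge K^2r$; always at most $nrK^3\log K$ |
| Admissible $\sigma$ | $\min\{1/K,1/\sqrt r\}$ | $1/\sqrt{\log K}$ |
| Error | $\sigma\sqrt{nrK^3\log N/N}+K\sigma^2$ | $\sigma\sqrt{nrK(1+K\sigma)/N}$ |
| Random subspaces covered ($n_1=n_2$) | $n\gtrsim K^2r^2$ | $n\gtrsim Kr$ |

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal P_r$ for a best rank-$r$ approximation, and $\mathrm i=\sqrt{-1}$. The maps $\mathsf{vec}$ and $\mathsf{mat}$ are vectorization and its inverse. We set $L=\log(eK)$ and

$$
\|Y\|_{(2r)}=\sup\{\langle Y,Z\rangle:\ \operatorname{rank}Z\le2r,\ \|Z\|_{\rm F}=1\}.
$$

Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the constant $\rho$ in Assumption 1 below.

## 2 Algorithm

Assign each sample independently and uniformly to one of four batches. The symbol $\widehat{\mathbb E}$ denotes the average over the pairs $(A,y)$ in the batch being used. For a small constant $c_*$ and a large constant $C_*$, set

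$$
\epsilon=c_*/\sqrt L,\qquad \theta=1/(2\rho K),\qquad u_*=\sqrt{2\log(4\rho^2)},\qquad J=\lceil (eK)^{C_*}\log n\rceil .
$$

### 2.1 Stage 1: subspace estimation from signs

**Procedure.** On batch 1, form $Y=\widehat{\mathbb E}[\operatorname{sign}(y)A]$. Let $U$ and $V$ contain its top $R$ left and right singular vectors.

**Rationale.** Taking signs puts all components on the same scale, which removes $\Gamma$. We ask only that $U$ and $V$ retain most of each component in Frobenius norm. This needs no singular value gap, so $\kappa$ does not enter.

### 2.2 Stage 2: candidates from scale-free moments

**Procedure.**

1. Let $a=\mathsf{vec}(U^\top AV)$. On batch 2, form $\widehat H=\widehat{\mathbb E}[\,|y|^{\mathrm i}(aa^\top-I)]$. Let $Q$ contain the top $K$ left singular vectors of $[\operatorname{Re}\widehat H,\operatorname{Im}\widehat H]$.
2. Let $x=Q^\top a$. On batch 3, define for $g\in\mathbb R^K$
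$$\widehat T(g)=\widehat{\mathbb E}\big[\operatorname{sign}(y)\big(\langle x,g\rangle(xx^\top-I)-xg^\top-gx^\top\big)\big].$$
3. Draw $J$ independent vectors $g\sim\mathcal N(0,I_K)$. For each simple eigenvalue of each matrix $\widehat T(g)(Q^\top\widehat HQ)^{-1}$, take an eigenvector and let $v$ be the longer of its real and imaginary parts. Rescale $\mathcal P_r(U\,\mathsf{mat}(Qv)V^\top)$ to unit Frobenius norm and call it $Z$.
4. Draw $J$ indices $i$ independently and uniformly from batch 1. The *candidates* are all the matrices $\pm y_iZ$.

**Rationale.** Rescaling a component changes only the phase of the weight $|y|^{\mathrm i}=e^{\mathrm i\log|y|}$. Every component therefore contributes a term of size about $1/K$ to both moments, whatever its norm. Step 3 finds directions and step 4 guesses lengths.

### 2.3 Stage 3: screening and annealed mean shift

**Key observations.** Let $b(\omega)=20\,\omega(\omega-1)^2(2-\omega)^2$, a probability density on $[1,2]$. For a matrix $X$, a bandwidth $\tau>0$ and a weight $w\in C^2[1,2]$, write $z=y-\langle A,X\rangle$ and define

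$$
\widehat F_w(X,\tau)=\int_1^2 bw\;\widehat{\mathbb E}\Big[\cos\frac{\omega z}{\tau}\Big]d\omega,\qquad
\widehat G_w(X,\tau)=\int_1^2 bw\,\frac{\tau}{\omega}\,\widehat{\mathbb E}\Big[A\sin\frac{\omega z}{\tau}\Big]d\omega .
$$

We omit the subscript when $w\equiv1$. Let $p_l$ be the fraction of the batch that comes from component $l$, and put $u_l=(\|X-M_l^\star\|_{\rm F}^2+\sigma^2)^{1/2}/\tau$. For fixed arguments, the Gaussian characteristic function and Gaussian integration by parts give the expectations

$$
F_w=\sum_lp_l\int_1^2 bw\,e^{-\omega^2u_l^2/2}d\omega,\qquad
G_w=\sum_lp_l\Big(\int_1^2 bw\,e^{-\omega^2u_l^2/2}d\omega\Big)(M_l^\star-X). \tag{3}
$$

Thus $X+G/F$ is a weighted mean of the unknown matrices in which distant ones have exponentially small weight.

**Procedure.** Use batch 1. Accept a candidate $X$ if $\widehat F(X,\epsilon\|X\|_{\rm F})\ge\theta$. Select an accepted $X$, remove all accepted candidates within Frobenius distance $\|X\|_{\rm F}/(4\rho^2)$ of it, and repeat until none remain.

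From each selected matrix $X^0$, set $\tau_0=\epsilon\|X^0\|_{\rm F}$ and iterate

$$
X^{t+1}=\mathcal P_r\Big(X^t+\frac{\widehat G(X^t,\tau_t)}{\widehat F(X^t,\tau_t)}\Big). \tag{4}
$$

If $\widehat F(X^{t+1},\tau_t/2)\ge\theta$, continue with $\tau_{t+1}=\tau_t/2$. Otherwise stop and return $(X^{t+1},\tau_t)$.

### 2.4 Stage 4: joint debiasing

**Procedure.** Let $X_1,\dots,X_K$ be the returned matrices, and let $\tau$ be $4u_*$ times the bandwidth returned with $X_1$. For $\omega\in[1,2]$, define the $K\times K$ matrices

$$
W_{jl}(\omega)=\exp\big(-\omega^2\|X_j-X_l\|_{\rm F}^2/(2\tau^2)\big),\qquad D(\omega)=W(\omega)^{-1}.
$$

Update all components simultaneously by

$$
X_k^+=\mathcal P_r\left(\frac{\sum_j\big[\widehat G_{D_{kj}}(X_j,\tau)+\widehat F_{D_{kj}}(X_j,\tau)X_j\big]}{\sum_j\widehat F_{D_{kj}}(X_j,\tau)}\right). \tag{5}
$$

Perform $\lceil\log_2N\rceil$ updates on batch 1 and then one on batch 4, recomputing $D$ each time.

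**Rationale.** At the truth, $W(\omega)$ records exactly how the components leak into each other's statistics at frequency $\omega$. Inverting it makes the truth a fixed point of the population update. The unknown proportions and noise level cancel in the ratio.

### 2.5 The full algorithm

The stages run in order and take only the data, $K$, $r$ and $\rho$ as input. When $\sigma=0$, the stopping rule of Stage 3 never triggers. In that case we output the $T_0$-th iterates and omit Stage 4.

We work in exact arithmetic, charging cubic cost for matrix decompositions and unit cost for scalar functions and the one-dimensional integrals above. These integrals have closed forms in Stage 3. The total cost is $\mathrm{poly}(K,r)\,Nn_1n_2(\log^2N+T_0)$, where $T_0$ bounds the number of iterations in Stage 3.

## 3 Main results

### 3.1 Models and assumptions

Let $M_k^\star=U_k^\star\Sigma_k^\star V_k^{\star\top}$ be compact singular value decompositions. Put $U^\star=[U_1^\star,\dots,U_K^\star]$ and $V^\star=[V_1^\star,\dots,V_K^\star]$.

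**Assumption 1.** For a known constant $\rho\ge1$, we have $\rho^{-1}\le K|\Omega_k^\star|/N\le\rho$ for all $k$. Moreover, $U^\star$ and $V^\star$ have full column rank and their singular values lie in $[\rho^{-1},\rho]$.

The balance condition is that of [CMPC21], and the subspace condition is weaker than theirs. Their Assumption 1 gives $\|U_j^{\star\top}U_k^\star\|_{\rm F}\le1/(2K)$ for $j\ne k$, hence $\|U^{\star\top}U^\star-I\|\le1/2$, and likewise for $V^\star$.

For independent uniformly random $r$-dimensional subspaces, their condition needs $\min\{n_1,n_2\}\gtrsim K^2r^2$. Ours holds with high probability once $\min\{n_1,n_2\}\ge CKr$, by the usual bounds on singular values of Gaussian matrices.

### 3.2 Theoretical guarantees

**Theorem 1 (Exact recovery).** *Let $\sigma=0$ and let Assumption 1 hold. Suppose that, for a sufficiently large constant $C_1$,*

$$
N\ge C_1K^2(nr+R^2)\log(eK),\qquad R=\min\{Kr,n_1,n_2\}. \tag{6}
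$$

*With probability $1-O(n^{-10})$, the algorithm returns $K$ matrices $M_1,\dots,M_K$ that, after relabeling, satisfy*

$$
\|M_k-M_k^\star\|_{\rm F}\le2^{-T_0}\|M_k^\star\|_{\rm F}\qquad\text{for all }k\text{ and all }T_0\ge1 .
$$

Since $R^2\le\min\{K^2r^2,nKr\}$, condition (6) gives the sample sizes in the table.

**Theorem 2 (Stable recovery).** *Let Assumption 1 and (6) hold. Suppose that $0<\sigma\le c_1\min_km_k/\sqrt{\log(eK)}$ for a sufficiently small constant $c_1$. With probability $1-O(n^{-10})$, Stage 3 stops within $1+\log_2(\max_km_k/\sigma)$ iterations, and after relabeling the outputs satisfy*

$$
\|M_k-M_k^\star\|_{\rm F}\lesssim\sigma\sqrt{\frac{nrK}{N}\Big(1+\frac{K\sigma}{m_k}\Big)}\qquad\text{for all }k. \tag{7}
$$

For $\sigma\lesssim m_k/K$, this is the minimax rate for one matrix observed through $N/K$ labeled measurements [CP11]. The additional factor at larger noise is unavoidable.

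**Theorem 3 (Minimax lower bound).** *Let $n_1=n_2=n$ be sufficiently large, $K,r\le n/2$, $0<\sigma\le1$ and $N\ge8K\log(8K)$. For every estimator there is an instance of (1), satisfying Assumption 1 with $\rho=2$ and with all $m_k\in[1,2]$, on which*

$$
\min_{\pi}\max_k\|M_{\pi(k)}-M_k^\star\|_{\rm F}\ \ge\ c\,\sigma\min\Big\{1,\sqrt{\frac{nrK(1+K\sigma)}{N}}\Big\}
$$

*with probability at least $1/2$. Here $\pi$ ranges over permutations and $c>0$ is universal.*

This also shows that (6) is nearly necessary for the noise range of Theorem 2. Take $n\ge K^2r$, $m_k\in[1,2]$ and $\sigma=c_1/\sqrt L$. Our algorithm reaches an error equal to a small multiple of $\sigma$ from $O(nrK^2L)$ samples, and every estimator needs $\Omega(nrK^2/\sqrt L)$.

## 4 Prior work

**Low-rank matrix recovery.** For $K=1$, nuclear norm minimization [CP11] and singular value projection [JMD10] succeed with $O(nr)$ Gaussian measurements. The projection in (4) follows the latter. Factored gradient methods have recently reached $O(nr\kappa^2)$ samples [SZ24, LH26]. These results have no hidden labels.

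**Mixed linear regression.** Minimax rates for two components appear in [CYC14]. For many components, EM converges locally when the signal-to-noise ratio is at least of order $K$, up to logarithms [KC20]. Cao, Qi and Wang [CQW26] learn general mixtures in polynomial time without separation. Applied to (1), their method works in dimension $n_1n_2$ and does not use the rank. They also use bounded label weights, guess scales from observed residuals, and prune candidates greedily.

The closest predecessor of Stage 3 is the cosine-integral refinement of Chen, Li and Song [CLS20]. The idea that an oscillating function of the residual suppresses distant components is theirs. We use a smooth frequency window, which gives concentration uniformly over all bandwidths and the small variance needed for (7). The ratio in (4) has the form of mean shift [FH75]. Stage 4 is related to the method of [RV17] for Gaussian mixtures, which corrects overlap by solving a nearly diagonal system.

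**Mixed low-rank matrix estimation.** Regularized EM was analyzed locally for two symmetric components in [YC15]. The reduction to a regression problem on estimated joint subspaces comes from [CMPC21].

**Moment methods.** The sign estimator is standard in one-bit sensing [PV13]. Hermite moments were applied to regression mixtures in [SJA16, YCS16]. Stage 2 uses Jennrich's diagonalization method [LRA93], with complex weights as in Fourier PCA [GVX14] and repeated random slices as in [AGJ14].

## 5 Analysis

We state one guarantee for each stage; the proofs are in Appendix A. Throughout, Assumption 1, condition (6) and $0\le\sigma\le c_1\min_km_k/\sqrt L$ are in force.

By Chernoff's bound, with probability $1-O(n^{-10})$ every batch receives between $1/8$ and $3/8$ of every $\Omega_k^\star$. We condition on such a split. We also replace $\rho$ by $3\rho$ once and for all, in both the algorithm and the analysis. The proportions in every batch then satisfy $\rho^{-1}\le Kp_k\le\rho$. Put

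$$
\delta=\sqrt{nr/N},\qquad\bar\delta=\sqrt{(nr+R^2)/N},\qquad\text{so that}\quad K\delta\le K\bar\delta\le(C_1L)^{-1/2}.
$$

We first choose a small constant $\gamma$, then $c_*$, and finally $C_*$, $C_1$ and $c_1$.

Let $s_k=(m_k^2+\sigma^2)^{1/2}\asymp m_k$, and let $M(c)=\sum_kc_kM_k^\star/s_k$ for $c\in\mathbb R^K$. Any linear combination of the components equals $U^\star\Lambda V^{\star\top}$ with $\Lambda$ diagonal. Assumption 1 therefore gives

$$
\|M(c)\|_{\rm F}\asymp\|c\|,\qquad\|M_j^\star-M_k^\star\|_{\rm F}\ge\rho^{-2}\max\{m_j,m_k\}\quad(j\ne k). \tag{8}
$$

It also gives $K\le\sum_k\operatorname{rank}M_k^\star\le R\le n$.

**Stage 1.** The estimated subspaces nearly preserve the whole span of the components.

**Theorem 4.** *With probability $1-O(e^{-n})$, every $c\in\mathbb R^K$ satisfies*
$$\|M(c)-UU^\top M(c)VV^\top\|_{\rm F}\lesssim K\delta\|c\|.$$

**Stage 2.** Every component has a nearby candidate.

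**Theorem 5.** *With probability $1-O(n^{-10})$, for each $k$ some candidate $X$ satisfies $\|X-M_k^\star\|_{\rm F}\le\epsilon m_k/10$.*

**Stage 3.** This relative accuracy, of order $1/\sqrt L$, is enough for refinement.

**Theorem 6.** *With probability $1-O(n^{-10})$, exactly $K$ candidates are selected. They can be labeled so that the $k$-th run has the following properties.*

1. *Every iterate with $t\ge1$ obeys $\|X^t-M_k^\star\|_{\rm F}\le2^{-t}m_k$.*
2. *If $\sigma=0$, the run never stops.*
3. *If $\sigma>0$, it stops within $1+\log_2(m_k/\sigma)$ iterations. The returned matrix has error at most $\sigma/20$, and the returned bandwidth lies in $[\sigma/u_*,5\sigma]$.*

**Stage 4.** Debiasing turns an error of order $\sigma$ into the optimal error.

**Theorem 7.** *Let $\sigma>0$. Outside an event of probability $O(n^{-10})$, the following holds. If Stage 4 starts with $4\sigma\le\tau\le20u_*\sigma$ and $\max_k\|X_k-M_k^\star\|_{\rm F}\le\tau/4$, then its output satisfies (7).*

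**Proof of Theorems 1 and 2.** Parts 1 and 2 of Theorem 6 give Theorem 1. When $\sigma>0$, part 3 bounds the iteration count and verifies the starting conditions of Theorem 7. This gives Theorem 2. ∎

## 6 Discussion

For balanced mixtures with stably independent subspaces, the sample size can be linear in $nr$ and free of $\kappa$ and $\Gamma$, and the minimax error is attainable efficiently.

Three questions remain. First, our lower bound does not force the factor $K^2$ when the noise is very small, and we do not know whether an efficient noiseless algorithm can use about $nrK$ samples. Second, the term $K^2R^2$ in (6), which matters only when $n<K^2r$, comes from Stage 2 and we have no lower bound for it. Third, the identities (3) use the Gaussian design, so mixed matrix completion would need different statistics.

## Appendix A. Proofs for Section 5

Fact 1 and Lemmas 1 and 2 are stated and proved in Appendix C.

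### A.1 Proof of Theorem 4

Gaussian conditioning gives $\mathbb EY=\sqrt{2/\pi}\sum_kp_kM_k^\star/s_k$, a matrix of rank at most $R$. For unit vectors $u,v$, the variable $\operatorname{sign}(y)u^\top Av$ has the absolute value of a standard Gaussian. Subgaussian concentration and nets of the two spheres give $\|Y-\mathbb EY\|\lesssim\sqrt{n/N}$ with probability $1-O(e^{-n})$.

Set $E_k=(I-UU^\top)U_k^\star\Sigma_k^\star/s_k$. By Fact 1(ii), the matrix

$$
(I-UU^\top)\mathbb EY=\sqrt{2/\pi}\,[p_1E_1,\dots,p_KE_K]V^{\star\top}
$$

has norm $O(\sqrt{n/N})$. The least singular value of $V^\star$ is at least $1/\rho$, so $\|E_k\|\lesssim K\sqrt{n/N}$. As $E_k$ has at most $r$ columns, $\|E_k\|_{\rm F}\lesssim K\delta$. Hence

$$
\|(I-UU^\top)M(c)\|_{\rm F}=\|[c_1E_1,\dots,c_KE_K]V^{\star\top}\|_{\rm F}\lesssim K\delta\|c\|.
$$

The same argument bounds $\|M(c)(I-VV^\top)\|_{\rm F}$. Adding the two bounds proves the theorem. ∎

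### A.2 Proof of Theorem 5

We use the following inequality [GSS21]. For $\alpha\in\{2/3,1\}$, let $Z_1,\dots,Z_m$ be independent and centered, with $\mathbb E\exp(|Z_i/C|^\alpha)\le2$. Then, with probability at least $1-2e^{-t}$,

$$
\Big|\frac1m\sum_iZ_i\Big|\lesssim\sqrt{t/m}+t^{1/\alpha}/m. \tag{9}
$$

**Step 1: the second moment.** Condition on batch 1 and on the event of Theorem 4. Put $\beta_k=\mathsf{vec}(U^\top M_k^\star V)/s_k$ and $B=[\beta_1,\dots,\beta_K]$. By (8) and Theorem 4, all $K$ singular values of $B$ are of order one.

For a fresh sample from component $k$, the variables $a$ and $\xi=y/s_k$ are jointly Gaussian, each standard, with $\mathbb E[\xi a]=\beta_k$. The Hermite tensors therefore satisfy

$$
\mathbb E[\mathrm{He}_q(a)\mid\xi]=\mathrm{He}_q(\xi)\,\beta_k^{\otimes q}. \tag{10}
$$

Taking $q=2$ gives

$$
H:=\mathbb E\widehat H=B\operatorname{diag}(\nu p_ks_k^{\mathrm i})B^\top,\qquad \nu=\mathbb E[|\xi|^{\mathrm i}(\xi^2-1)]=\mathrm i\,\mathbb E|\xi|^{\mathrm i}.
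$$

The gamma-function formula for Gaussian absolute moments gives $|\nu|=\cosh(\pi/2)^{-1/2}$. Every diagonal entry thus has modulus of order $1/K$.

Apply (9) with $\alpha=1$ and $t=C(R^2+n)$ to the real and imaginary quadratic forms, over a net of the sphere. This gives $\|\widehat H-H\|\lesssim\bar\delta$ with probability $1-O(e^{-n})$.

Since $[\operatorname{Re}H,\operatorname{Im}H]$ has rank at most $K$, Fact 1(ii) gives $\|(I-QQ^\top)H\|\lesssim\bar\delta$. Multiplying on the right by $B(B^\top B)^{-1}\operatorname{diag}(\nu p_ks_k^{\mathrm i})^{-1}$ yields $\|(I-QQ^\top)B\|\lesssim K\bar\delta$.

Let $\Phi=Q^\top B$, with columns $\phi_k$, and let $\mathcal E$ be the isometry $v\mapsto U\mathsf{mat}(Qv)V^\top$. We have shown that

$$
\|\Phi\|+\|\Phi^{-1}\|\lesssim1,\qquad\|\mathcal E\phi_k-M_k^\star/s_k\|_{\rm F}\lesssim K\bar\delta. \tag{11}
$$

**Step 2: the third moment.** Condition also on batch 2, and let $p_k'$ be the proportions in batch 3. Since $\mathbb E[\operatorname{sign}(\xi)\mathrm{He}_3(\xi)]=-\sqrt{2/\pi}$, identity (10) gives

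$$
T(g):=\mathbb E\widehat T(g)=-\sqrt{2/\pi}\;\Phi\operatorname{diag}(p_k'\langle\phi_k,g\rangle)\Phi^\top .
$$

Apply (9) with $\alpha=2/3$ and $t=C(K+\log n)$ to the associated trilinear form, over three nets of the sphere in $\mathbb R^K$. We have $t^2\lesssim N$ and $Kt\lesssim R^2+n$. So, with probability $1-O(n^{-10})$,

$$
\|\widehat T(g)-T(g)\|\lesssim\|g\|\sqrt{t/N}\lesssim\bar\delta\,\|g\|/\sqrt K\qquad\text{for all }g. \tag{12}
$$

**Step 3: a slice that isolates component $k$.** Since $\|\phi_j\|\le1$, the symmetric set

$$
S=\{g:\ \|g\|\le2\sqrt K,\ \|\Phi^\top g\|_\infty\le3\sqrt L\}
$$

has standard Gaussian measure at least $1/2$. Let $g_k=C'\sqrt L\,\Phi^{-\top}e_k$, where $e_k$ is the $k$-th basis vector and $C'$ is a large constant. By symmetry of $S$, the measure of $g_k+S$ is at least $\frac12e^{-\|g_k\|^2/2}\ge(eK)^{-C}$. For $C_*$ large, the $J$ draws hit all $K$ of these sets with probability $1-O(n^{-10})$.

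Fix $g\in g_k+S$, so that $\|g\|\lesssim\sqrt K$. We have

$$
T(g)(Q^\top HQ)^{-1}=\Phi\Lambda\Phi^{-1},
$$

where $\Lambda$ is diagonal and $|\lambda_j|\asymp|\langle\phi_j,g\rangle|$. For $C'$ large, $|\lambda_k-\lambda_j|\ge\sqrt L$ for all $j\ne k$, while $\|\Lambda\|\lesssim\sqrt L$. Both $Q^\top HQ$ and $Q^\top\widehat HQ$ have inverses of norm $O(K)$. Together with (11) and (12), this gives

$$
\Phi^{-1}\widehat T(g)(Q^\top\widehat HQ)^{-1}\Phi=\Lambda+E,\qquad\|E\|\lesssim K\bar\delta\sqrt L .
$$

For $0\le s\le1$, the eigenvalues of $\Lambda+sE$ lie in the discs of radius $\|E\|$ about the $\lambda_j$. The $k$-th disc is disjoint from the others. By continuity, it contains exactly one eigenvalue $\mu$ of $\Lambda+E$, and $\mu$ is simple.

Any corresponding unit eigenvector $f$ satisfies $\|(\Lambda-\mu I)f\|\le\|E\|$. Hence $\|f-f_ke_k\|\lesssim K\bar\delta$. The longer of $\operatorname{Re}\Phi f$ and $\operatorname{Im}\Phi f$ therefore has norm of order one and lies within $O(K\bar\delta)$ of a real multiple of $\phi_k$. By (11) and Fact 1(i), the resulting matrix $Z$ obeys

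$$
\min_\pm\|\pm Z-M_k^\star/m_k\|_{\rm F}\le CK\bar\delta\le\epsilon/20,
$$

provided $C_1$ is large.

**Step 4: the length.** This step is unconditional. A sample from component $k$ satisfies $\big||y|-m_k\big|\le\epsilon m_k/20$ with probability $\gtrsim\epsilon$. By Chernoff's bound, such samples form a fraction $\gtrsim\epsilon/K$ of batch 1, except with probability $O(e^{-n})$. For $C_*$ large, the $J$ drawn indices include one for every $k$, with probability $1-O(n^{-10})$. For that index and the matrix $Z$ from Step 3, one of $\pm y_iZ$ is within $\epsilon m_k/10$ of $M_k^\star$. ∎

### A.3 Proof of Theorem 6

Work on the events of Theorem 5 and of Lemma 1 for batch 1. Lemma 1 is uniform in its arguments, so the rest of the proof is deterministic.

Let $h(u)=\int_1^2b(\omega)e^{-\omega^2u^2/2}d\omega$, so that $e^{-2u^2}\le h(u)\le e^{-u^2/2}$. Call $(X,\tau)$ *local at $k$* if

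$$
\operatorname{rank}X\le r,\qquad\|X-M_k^\star\|_{\rm F}\le m_k/(2\rho^2),\qquad0<\tau\le2\epsilon m_k .
$$

**Step 1: one update.** Suppose $(X,\tau)$ is local at $k$. By (8), $u_j\ge\sqrt L/(4\rho^2c_*)$ for $j\ne k$. For $c_*$ small,

$$
\sum_{j\ne k}p_j(1+u_j)h(u_j)\le C\exp\big(-L/(64\rho^4c_*^2)\big)\le\gamma p_k/2 .
$$

The bound $C\delta$ of Lemma 1 is also at most $\gamma p_k/2$ when $C_1$ is large. Thus (3) gives

$$
|\widehat F-p_kh(u_k)|\le\gamma p_k,\qquad\|\widehat G-p_kh(u_k)(M_k^\star-X)\|_{(2r)}\le\gamma p_k\tau. \tag{13}
$$

For $\gamma$ small, this has two consequences.

(a) If $u_k\le1/2$, then $\widehat F\ge(e^{-1/2}-\gamma)p_k\ge\theta$.

(b) If $\widehat F\ge\theta$, then $h(u_k)\ge1/(2\rho^2)-\gamma\ge1/(4\rho^2)$, so $u_k\le u_*$. By Fact 1(i), the update (4) then satisfies

$$
\|X^+-M_k^\star\|_{\rm F}\le\frac2\theta\|\widehat G-\widehat F\cdot(M_k^\star-X)\|_{(2r)}\le4\rho^2(1+u_*)\gamma\tau\le\frac{\tau}{100}.
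$$

**Step 2: screening.** Take $c_1\le c_*/10$. The candidate supplied by Theorem 5, with $\tau=\epsilon\|X\|_{\rm F}$, is local at $k$ and has $u_k\le1/2$. By (a), it is accepted.

Conversely, every accepted $X$ has $F\ge\theta-C\delta\ge\theta/2$. Since the $p_k$ sum to one, some $k$ has $h(u_k)\ge\theta/2$. Therefore

$$
\|X-M_k^\star\|_{\rm F}\le\epsilon\|X\|_{\rm F}\sqrt{2\log(4\rho K)}\le Cc_*\|X\|_{\rm F}.
$$

For $c_*$ small, this implies $\|X-M_k^\star\|_{\rm F}\le m_k/(20\rho^2)$. In particular, $(X,\epsilon\|X\|_{\rm F})$ is local at $k$.

Another accepted candidate is within $m_k/(10\rho^2)$ of $X$ if it belongs to the same component. By (8), it is at distance at least $0.9m_k/\rho^2$ otherwise. The selection rule thus keeps exactly one candidate per component.

**Step 3: annealing.** By induction using (b), every pair $(X^t,\tau_t)$ used in (4) is local at $k$ and satisfies $\widehat F\ge\theta$. Consequently,

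$$
\|X^{t+1}-M_k^\star\|_{\rm F}\le\tau_t/100,\qquad\sigma/u_*\le\tau_t\le2^{1-t}\epsilon m_k .
$$

This proves part 1. Since $2\epsilon u_*\le1$, it also gives the iteration bound in part 3.

If $\tau_t\ge5\sigma$, the pair $(X^{t+1},\tau_t/2)$ has $u_k^2\le4(10^{-4}+1/25)<1/4$. By (a), the run continues. Stopping therefore requires $\tau_t<5\sigma$, which proves part 2 and the rest of part 3. ∎

### A.4 Proof of Theorem 7

Work on the events of Lemma 1 for batches 1 and 4. For $c_1$ small, $\tau\le\epsilon\min_km_k$. Consider one update with

$$
\mathsf{err}:=\max_j\|X_j-M_j^\star\|_{\rm F}\le\tau/4 .
$$

Each pair $(X_k,\tau)$ is then local at $k$, with $u_k^2\le1/8$.

**Step 1: inverting $W$.** Put $d_{jl}=\|M_j^\star-M_l^\star\|_{\rm F}/\tau$. By (8), $d_{jl}\ge\sqrt L/(\rho^2c_*)$ for $j\ne l$. These distances can be arbitrarily large, so we build them into the norm. For a matrix $Z$ of functions on $[1,2]$, define

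$$
\|Z\|_{\diamond}=\max_j\sum_l(1+d_{jl})\|Z_{jl}\|_{C^2},\qquad\|w\|_{C^2}=\|w\|_\infty+\|w'\|_\infty+\tfrac12\|w''\|_\infty .
$$

Let $\|Z\|_\circ\le\|Z\|_\diamond$ be the same expression with $\|\cdot\|_\infty$ in place of $\|\cdot\|_{C^2}$. Both norms are submultiplicative, by the Leibniz rule and the inequality $1+d_{kl}\le(1+d_{kj})(1+d_{jl})$.

For $j\ne l$, both $\|X_j-X_l\|_{\rm F}/\tau$ and $\|X_j-M_l^\star\|_{\rm F}/\tau$ lie in $[d_{jl}/2,2d_{jl}]$. Hence $\|W_{jl}\|_{C^2}\le Cd_{jl}^4e^{-d_{jl}^2/8}$. For $c_*$ small,

$$
\max_j\sum_{l\ne j}C(1+d_{jl})d_{jl}^4e^{-d_{jl}^2/8}\le\eta:=\gamma/K^2 . \tag{14}
$$

Thus $\|W-I\|_\diamond\le\eta$. By the Neumann series, $D$ exists and $\|D-I\|_\diamond\le2\eta$.

Let $\widetilde F_k$ be the denominator in (5). Using (13) and $|\widehat F_w|\le\|w\|_\infty$, we obtain

$$
\widetilde F_k\ge(e^{-1/4}-\gamma)p_k-2\eta\ge p_k/2 .
$$

Fact 1(i) now gives $\|X_k^+-M_k^\star\|_{\rm F}\le(4/p_k)\|\widehat S_k\|_{(2r)}$, where

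$$
\widehat S_k=\sum_j\big[\widehat G_{D_{kj}}(X_j,\tau)+\widehat F_{D_{kj}}(X_j,\tau)(X_j-M_k^\star)\big].
$$

**Step 2: the bias.** Let $S_k$ be the same expression with $F,G$ in place of $\widehat F,\widehat G$. Define

$$
\overline W_{jl}(\omega)=\exp\big(-\omega^2\|X_j-M_l^\star\|_{\rm F}^2/(2\tau^2)\big).
$$

By (3),

$$
S_k=\int_1^2b(\omega)\,e^{-\omega^2\sigma^2/(2\tau^2)}\sum_{l\ne k}p_l\,(D\overline W)_{kl}\,(M_l^\star-M_k^\star)\,d\omega. \tag{15}
$$

Split $\overline W-W$ into its diagonal part $\Delta_1$ and its off-diagonal part $\Delta_2$. The diagonal part satisfies $\|\Delta_1\|_\circ\le2(\mathsf{err}/\tau)^2\le\mathsf{err}/\tau$. By the mean value theorem, $|(\Delta_2)_{jl}|\le8d_{jl}e^{-d_{jl}^2/8}\,\mathsf{err}/\tau$. So (14) gives $\|\Delta_2\|_\circ\le\eta\,\mathsf{err}/\tau$.

Now write

$$
D\overline W=(I+\Delta_1)+(D-I)\Delta_1+D\Delta_2 .
$$

The first term is diagonal and does not contribute to (15). The other two have total $\|\cdot\|_\circ$-norm at most $4\eta\,\mathsf{err}/\tau$. Since $\|M_l^\star-M_k^\star\|_{\rm F}=\tau d_{kl}$, we conclude that $\|S_k\|_{\rm F}\le4\eta\,\mathsf{err}$.

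**Step 3: the sampling error.** Let $\Psi_k=\tau|\widehat F-F|+\|\widehat G-G\|_{(2r)}$, evaluated at $(X_k,\tau)$. Write $D=I+(D-I)$ and use $\|X_j-M_k^\star\|_{\rm F}\le\tau(1+d_{kj})$. Lemma 1, applied to the weights $(D-I)_{kj}$, gives

$$
\|\widehat S_k-S_k\|_{(2r)}\le\Psi_k+C\eta\delta\tau .
$$

For $\gamma\le1/(32\rho)$, the three steps combine to give

$$
\|X_k^+-M_k^\star\|_{\rm F}\le\frac{\mathsf{err}}{2K}+C\delta\tau+CK\Psi_k. \tag{16}
$$

**Step 4: iteration.** On batch 1, Lemma 1 gives $\Psi_k\lesssim\delta\tau$. Hence $\mathsf{err}^+\le\mathsf{err}/2+CK\delta\tau$, which preserves the condition $\mathsf{err}\le\tau/4$. After $\lceil\log_2N\rceil$ updates, $\mathsf{err}\lesssim K\delta\tau$.

At that point the matrices $X_k$ and the bandwidth $\tau$ are independent of batch 4. Lemma 2 and a union bound over $k$ give $\Psi_k\lesssim\tau\delta\sqrt{1/K+\tau/m_k}$ for the last update. By (16), the final error is at most

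$$
C\delta\tau+CK\tau\delta\sqrt{1/K+\tau/m_k}.
$$

Since $\tau\asymp\sigma$, this is (7). ∎

## Appendix B. Proof of Theorem 3

**Step 1: a packing.** Fix $M_j^\star=2e_je_j^\top$ for $j<K$. For $0<t\le\sigma/10$, let

$$
M_K^\star=\sqrt{1-t^2}\,e_Ke_K^\top+t\,\Xi .
$$

Here $\Xi$ has entries $\pm(r(n-K))^{-1/2}$ in rows $K,\dots,K+r-1$ and columns $K+1,\dots,n$, and is zero elsewhere. Then $M_K^\star$ has unit Frobenius norm and rank at most $r$. The components have mutually orthogonal row spaces and mutually orthogonal column spaces.

By the Varshamov–Gilbert bound [Tsy09], there are at least $e^{nr/24}$ sign patterns, any two of which differ in at least one eighth of their entries. The corresponding matrices $M_K^\star$ have pairwise distances in $[t/\sqrt2,2t]$.

**Step 2: the information in one sample.** For now, draw the labels independently and uniformly. Let $M,M'$ be two choices of $M_K^\star$, and put

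$$
x=\langle A,M\rangle,\qquad x'=\langle A,M'\rangle,\qquad d=(x-x')/\sigma,\qquad x_j=2A_{jj}\quad(j<K).
$$

The $x_j$ are i.i.d. $\mathcal N(0,4)$ and independent of $(x,x')$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Given $A$, the $\chi^2$-divergence between the two laws of $y$ is

$$
\chi_A^2=\frac1K\int\frac{(\varphi(y-x)-\varphi(y-x'))^2}{\varphi(y-x')+\sum_{j<K}\varphi(y-x_j)}\,dy .
$$

Let $\ell$ be the number of $j<K$ with $|x_j-x'|\le\sigma$. With $\xi=(y-x')/\sigma$, the denominator is at least $(1+\ell)\varphi(y-x')e^{-|\xi|-1/2}$. Therefore

$$
\chi_A^2\le\frac{\mathbb E_{\xi\sim\mathcal N(0,1)}\big[(e^{d\xi-d^2/2}-1)^2e^{|\xi|+1/2}\big]}{K(1+\ell)}\lesssim\frac{d^2e^{3d^2}}{K(1+\ell)} .
$$

The last step uses Cauchy–Schwarz and $\mathbb E(e^{d\xi-d^2/2}-1)^4\lesssim d^4e^{6d^2}$. This moment bound follows from the mean value theorem when $|d|\le1$, and from $(s-1)^4\le s^4+1$ for $s\ge0$ otherwise.

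Given $(x,x')$, the count $\ell$ is binomial with $K-1$ trials and success probability $q\gtrsim\sigma e^{-x'^2/8}$. Hence

$$
\mathbb E\Big[\frac1{1+\ell}\,\Big|\,x,x'\Big]=\frac{1-(1-q)^K}{Kq}\le\min\Big\{1,\frac1{Kq}\Big\}\lesssim\frac{e^{x'^2/8}}{1+K\sigma}.
$$

The variable $x'$ is standard Gaussian, and $d$ is centered Gaussian with variance at most $4t^2/\sigma^2\le1/25$. By Cauchy–Schwarz, the Kullback–Leibler divergence for one sample is at most

$$
\mathbb E\chi_A^2\lesssim\frac{(\mathbb Ed^4e^{6d^2})^{1/2}(\mathbb Ee^{x'^2/4})^{1/2}}{K(1+K\sigma)}\lesssim\frac{t^2}{\sigma^2K(1+K\sigma)} .
$$

**Step 3: Fano's inequality.** Choose $t=c'\sigma\min\{1,\sqrt{nrK(1+K\sigma)/N}\}$ with $c'$ small. The divergence between any two $N$-sample laws is then at most $Cc'^2nr$. For large $n$, Fano's inequality shows that every procedure misidentifies a uniformly chosen member of the packing with probability at least $3/4$.

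An estimate with loss below $t/4$ identifies that member. Indeed, exactly one of its $K$ matrices has Frobenius norm below $3/2$, and this matrix is within $t/4$ of $M_K^\star$. So the loss is at least $t/4$ with probability at least $3/4$.

The random partition violates the balance condition with $\rho=2$ with probability at most $2Ke^{-N/(8K)}\le1/4$. By averaging, some fixed balanced partition and some member of the packing give loss at least $t/4$ with probability at least $1/2$. ∎

## Appendix C. Technical lemmas

**Fact 1.**

(i) *If $\operatorname{rank}M\le r$, then $\|\mathcal P_r(Y)-M\|_{\rm F}\le2\|Y-M\|_{(2r)}$.*

(ii) *If $\operatorname{rank}B\le d$ and $Q$ contains the top $d$ left singular vectors of $\widehat B$, then $\|(I-QQ^\top)B\|\le2\|\widehat B-B\|$.*

(iii) *There is a set $\mathcal Z$ of at most $e^{Cnr}$ matrices of unit Frobenius norm such that $\|Y\|_{(2r)}\le2\max_{Z\in\mathcal Z}\langle Y,Z\rangle$ for all $Y$.*

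*Proof.* For (i), let $\Delta=\mathcal P_r(Y)-M$, which has rank at most $2r$. Expanding $\|Y-M-\Delta\|_{\rm F}^2\le\|Y-M\|_{\rm F}^2$ gives $\|\Delta\|_{\rm F}^2\le2\langle Y-M,\Delta\rangle$.

For (ii), $\|(I-QQ^\top)\widehat B\|$ is the $(d+1)$-th singular value of $\widehat B$, which is at most $\|\widehat B-B\|$. The triangle inequality finishes the argument.

For (iii), take a $1/4$-net of the unit-norm matrices of rank at most $2r$. Its size can be at most $36^{2r(n_1+n_2+1)}$ [CP11, Lemma 3.1]. A difference of two such matrices splits into two orthogonal pieces of rank at most $2r$. Hence $\|Y\|_{(2r)}\le\max_{\mathcal Z}\langle Y,Z\rangle+(\sqrt2/4)\|Y\|_{(2r)}$. ∎

For the two lemmas, define

$$
\chi_w(x)=\int_1^2bw\cos(\omega x)\,d\omega,\qquad\psi_w(x)=\int_1^2bw\,\omega^{-1}\sin(\omega x)\,d\omega .
$$

Then $\widehat F_w=\widehat{\mathbb E}[\chi_w(z/\tau)]$ and $\widehat G_w=\tau\widehat{\mathbb E}[\psi_w(z/\tau)A]$. Both $b$ and $b'$ vanish at $1$ and $2$, so two integrations by parts give

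$$
|\chi_w(x)|+|\chi_w'(x)|+|\psi_w(x)|+|\psi_w'(x)|\lesssim\frac{\|w\|_{C^2}}{1+x^2}. \tag{17}
$$

**Lemma 1 (Uniform concentration).** *Fix a batch. With probability $1-O(e^{-n})$,*

$$
\tau|\widehat F_w-F_w|+\|\widehat G_w-G_w\|_{(2r)}\lesssim\delta\tau\|w\|_{C^2}
$$

*simultaneously for all $X$ of rank at most $r$, all $\tau>0$ and all $w\in C^2[1,2]$.*

*Proof.* Let $\mathcal S$ consist of the empty set and all sets $\{(A,y):y-\langle A,X\rangle\le t\}$ with $\operatorname{rank}X\le r$ and $t\in\mathbb R$. After factoring $X$, membership is one polynomial inequality of bounded degree with $(n_1+n_2)r+1$ parameters. The VC dimension of such a class is at most a constant times the number of parameters [GJ95]. Consequently, for every probability measure $\mu$, its $L^2(\mu)$ covering number at radius $s<1$ is at most $(2/s)^{Cnr}$ [Ver18, Theorem 8.3.18].

Let either $g_i\equiv1$, or $g_i=\langle A_i,Z\rangle$ for a fixed $Z\in\mathcal Z$. Put

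$$
\Upsilon=\sup_{S\in\mathcal S}\Big|\sum_i\big(g_i\mathbf 1_S(A_i,y_i)-\mathbb E[g_i\mathbf 1_S(A_i,y_i)]\big)\Big|,
$$

where the sum runs over the batch. Symmetrize with independent signs, which requires only independence of the samples.

Given the data, the symmetrized process has subgaussian increments for the metric $\|g\|\,\|\mathbf 1_S-\mathbf 1_{S'}\|_{L^2(\mu)}$, where $\mu$ gives sample $i$ mass $g_i^2/\|g\|^2$. The tail form of Dudley's inequality [Ver18, Theorem 8.1.6] bounds the conditional $L^q$ norm of its supremum by $C\|g\|(\sqrt{nr}+\sqrt q)$. Thus

$$
\|\Upsilon\|_{L^q}\lesssim(\sqrt N+\sqrt q)(\sqrt{nr}+\sqrt q).
$$

Take $q$ to be a large multiple of $nr$. Markov's inequality and a union bound give $\Upsilon\lesssim N\delta$ for all the choices of $g$, with probability $1-O(e^{-n})$.

Finally, for $f=\chi_w$ or $f=\psi_w$,

$$
f(z/\tau)=-\int\mathbf 1\{z\le\tau t\}f'(t)\,dt,
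$$

and $\int|f'|\lesssim\|w\|_{C^2}$ by (17). Integrating the bound on $\Upsilon$ and applying Fact 1(iii) proves the lemma. ∎

**Lemma 2 (Concentration at one point).** *Let $(X,\tau)$ be local at $k$, as defined in Appendix A.3, and independent of the batch. With probability $1-O(e^{-n})$,*

$$
\tau|\widehat F-F|+\|\widehat G-G\|_{(2r)}\lesssim\tau\delta\sqrt{v},\qquad v=\frac1K+\frac{\tau}{m_k}.
$$

*Proof.* Fix $Z\in\mathcal Z$, put $x=z/\tau$, and let $f$ be either $\chi_1(x)$ or $\psi_1(x)\langle A,Z\rangle$. For a sample from component $k$, (17) gives $\mathbb E|f|^q\le q!\,C^q$ for all integers $q\ge2$.

For a sample from any other component, $z\sim\mathcal N(0,s^2)$ with $s\ge m_k/(2\rho^2)\ge\tau$. Write $\langle A,Z\rangle=\alpha z/s+\alpha'\xi$, where $|\alpha|,|\alpha'|\le1$ and $\xi$ is a standard Gaussian independent of $z$. By (17),

$$
|f|\lesssim\frac{1+|\xi|}{1+|x|}.
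$$

The density of $x$ is at most $\tau/s$, so $\mathbb E(1+|x|)^{-2}\lesssim\tau/m_k$. It follows that $\mathbb E|f|^q\le q!\,C^q\tau/m_k$.

The average of $\mathbb E|f|^q$ over the batch is therefore at most $q!\,C^qv$. Bernstein's inequality in moment form [BLM13, Theorem 2.10] bounds the deviation of $\widehat{\mathbb E}f$ from its mean by $C(\sqrt{vt/N}+t/N)$, except with probability $2e^{-t}$. Take $t$ to be a large multiple of $nr$ and apply Fact 1(iii). Since $\delta\le1/K\le\sqrt v$, the resulting bound $C(\delta\sqrt v+\delta^2)$ is $O(\delta\sqrt v)$. ∎
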